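# A Subjective Interval-Valued Utility Theory for Dempster-Shafer Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives interval-valued utilities, belief functions and Dempster's rule together from preferences over acts. Denœux and Shenoy gave sufficient conditions for an interval-valued utility on belief function lotteries. They took the belief function as given and postulated that compound lotteries reduce by Dempster's rule. We first replace their conditions by strictly weaker ones that are necessary and sufficient and contain no independence axiom. We then prove a Savage-style theorem for incomplete preferences in which no probability or belief function is given. It yields a unique belief function and unique utility intervals, and the reduction of compound lotteries becomes a consequence. Two further assumptions characterize Dempster's rule of combination, including its normalization, for every attitude to ambiguity that the theory allows.

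## 1. Introduction

Our aim is to obtain both the utilities and the calculus of the Dempster-Shafer (D-S) theory [3, 19] from the preferences of a decision-maker (DM). The starting point is the representation theorem of Denœux and Shenoy [4, Theorem 4.2]. It assigns a utility interval to each belief function lottery, and one lottery is weakly preferred to another when both endpoints of its interval are at least as large.

That theorem assumes that the DM already holds a belief function and already uses Dempster's rule to reduce compound lotteries. The last paragraph of [4] leaves open the problem of deriving these from preferences over acts, as Savage [18] did for probability. The conditions of the theorem are also not necessary. In particular, they fix the utility of complete ignorance between the best and the worst outcome at $[0,1]$.

Belief functions have been derived from preferences by Ghirardato [8], Gul and Pesendorfer [10], Zhou et al. [21], and Petturiti and Vantaggi [16]. Gilboa and Schmeidler [9] obtained Dempster's conditioning for Choquet expected utility. All these theories concern complete preferences. To our knowledge, none derives the combination of two subjective belief functions for a general attitude to ambiguity.

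We prove three results.

- Theorem 1 characterizes the preferences on lotteries that have an interval-valued utility. Its hypotheses are strictly weaker than those of [4].
- Theorem 2, the main result, removes the given belief function and the reduction postulate. From qualitative assumptions on acts it derives a unique belief function and unique utility intervals.
- Theorem 3 derives Dempster's rule from a qualitative independence condition and a restricted form of dynamic consistency.

Theorems 2 and 3 solve the problem posed in [4] in a framework with two structural features: acts may be set-valued, and they may depend on an auxiliary variable that the DM treats as unambiguous. No probabilities are supplied for that variable.

Section 2 recalls Savage's theorem on qualitative probability, and Section 3 recalls the D-S theory and the theorem of [4]. Section 4 contains the results and proofs. Section 5 compares them with earlier theories, and Section 6 concludes.

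## 2. Savage's Subjective Probability

A finitely additive probability $P$ on the subsets of a set $T$ is *convex-ranged* if, for all $E\subseteq T$ and $\lambda\in[0,1]$, some subset of $E$ has probability $\lambda P(E)$. Apart from Farkas' lemma, the following is the only outside result needed to prove Theorems 1–3.

**Theorem A** (Savage [18]; see [7, Theorem 14.2]). *Let $\ge^*$ be a complete and transitive relation on the subsets of $T$ such that:*

1. *$E\ge^*\emptyset$ for all $E$, and $T>^*\emptyset$;*
2. *$E\ge^*E'$ if and only if $E\cup C\ge^*E'\cup C$, whenever $C\cap(E\cup E')=\emptyset$;*
3. *if $E'>^*E$, then $T$ has a finite partition with $E'>^*E\cup C$ for every cell $C$.*

*Then exactly one finitely additive probability $P$ satisfies $E\ge^*E'\iff P(E)\ge P(E')$, and it is convex-ranged.*

## 3. Basic Definitions

### 3.1 Belief functions and their operations

A *basic probability assignment* (BPA) on a finite set $\Omega$ is a probability mass function $m$ on the nonempty subsets of $\Omega$. Sets with positive mass are *focal*, and $\delta_A$ is the BPA whose only focal set is $A$. The belief and plausibility functions are
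$$Bel_m(B)=\sum_{A\subseteq B}m(A),\qquad Pl_m(B)=1-Bel_m(\Omega\setminus B).$$
Möbius inversion recovers $m$ from $Bel_m$. *Dempster's rule* is
$$(m_1\oplus m_2)(C)=\frac1K\sum_{A\cap B=C}m_1(A)m_2(B)\quad(C\neq\emptyset),\qquad K=\sum_{A\cap B\ne\emptyset}m_1(A)m_2(B).$$
It is defined when $K>0$. A BPA on one factor of a product is extended by cylinders before it is combined. Marginalization, written $\downarrow$, projects the focal sets.

Let $\mathbf O$ be a finite set of outcomes with two distinct elements $O_1$ and $O_r$, which will be best and worst. Let $\mathcal S$ be the set of nonempty subsets of $\mathbf O$, and put $\mathbf O_2=\{O_1,O_r\}$. A *belief function (bf) lottery* is a BPA on $\mathbf O$.

If a bf lottery $m_x$ is attached to a state $x\in\Omega$, its *conditional embedding* $\widehat m_x$ is the BPA on $\Omega\times\mathbf O$ that gives mass $m_x(\mathsf a)$ to $(\{x\}\times\mathsf a)\cup((\Omega\setminus\{x\})\times\mathbf O)$.

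### 3.2 Denœux and Shenoy's utility theory

Let $Z$ be a finite set with two distinct elements $\top$ and $\bot$. Let $\Delta(Z)$ be the set of probability mass functions on $Z$, which we call lotteries. We identify $z\in Z$ with the lottery concentrated on it and write $\rho_s=s\top+(1-s)\bot$ for $s\in[0,1]$. The bf lotteries are the case $Z=\mathcal S$, $\top=\{O_1\}$, $\bot=\{O_r\}$.

**Definition 1** (Interval utility). An *interval utility* on $Z$ is a pair of functions $\underline u\le\overline u$ from $Z$ to $[0,1]$, both equal to $1$ at $\top$ and to $0$ at $\bot$. We extend them linearly to $\Delta(Z)$ and write $[u](L)=[\underline u(L),\overline u(L)]$. The pair *represents* a relation $\succsim$ if
$$L\succsim L'\iff \underline u(L)\ge\underline u(L')\ \text{ and }\ \overline u(L)\ge\overline u(L').$$

Denœux and Shenoy make six assumptions [4, Assumptions 4.1–4.6]:

1. Outcomes are weakly ordered, with $O_1$ best, $O_r$ worst and $O_1\succ O_r$.
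2. A compound lottery with first stage $m$ and second stages $m_x$ is indifferent to $(m\oplus\bigoplus_x\widehat m_x)^{\downarrow\mathbf O}$.
3. Each $\mathsf a\in\mathcal S$ is indifferent to a bf lottery on $\mathbf O_2$, which has only singleton focal sets if $\mathsf a$ is a singleton.
4. Preference is reflexive and transitive.
5. The lotteries in item 3 may be substituted for focal sets.
6. On $\mathbf O_2$, one bf lottery is weakly preferred to another exactly when it gives $\{O_1\}$ at least as much belief and at least as much plausibility.

**Theorem B** ([4, Theorem 4.2]). *Under these assumptions, preference over bf lotteries is represented by an interval utility on $\mathcal S$.*

Item 3 forces $[u](\{O\})$ to be a point for each outcome $O$. Item 6 forces $[u](\mathbf O_2)=[0,1]$, since it makes $\mathbf O_2$ incomparable with $\rho_s$ for all $0<s<1$.

## 4. A Subjective Utility Theory for Belief Functions

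We treat lotteries first. The result is proved for a general set $Z$, because it will be applied to acts afterwards.

### 4.1 Belief function lotteries

Let $\succsim$ be a relation on $\Delta(Z)$. The following assumptions are made for all lotteries $L,L',M,M'$ and all $\lambda\in[0,1]$.

**Assumption L1** (Quasi-order). The relation $\succsim$ is reflexive and transitive.

**Assumption L2** (Sure-thing principle). If $\lambda L+(1-\lambda)M\succsim\lambda L'+(1-\lambda)M$, then $\lambda L+(1-\lambda)M'\succsim\lambda L'+(1-\lambda)M'$.

**Assumption L3** (Monotonicity). We have $\rho_s\succ\rho_t$ for $s>t$, and
$$\lambda\top+(1-\lambda)M\ \succsim\ \lambda L+(1-\lambda)M\ \succsim\ \lambda\bot+(1-\lambda)M .$$

**Assumption L4** (Continuity). The sets $\{s:L\succsim\rho_s\}$ and $\{s:\rho_s\succsim L\}$ are closed.

**Assumption L5** (Calibration). Suppose that, for every $s$, $L'\succsim\rho_s$ implies $L\succsim\rho_s$, and $\rho_s\succsim L$ implies $\rho_s\succsim L'$. Then $L\succsim L'$.

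Assumption L2 allows a common part to be changed but keeps its weight fixed, so it is weaker than the independence axiom. Given the other assumptions, L5 is weaker than completeness, since completeness and L4 make every lottery indifferent to some $\rho_s$.

**Theorem 1** (Interval-valued utility for lotteries). *A relation on $\Delta(Z)$ satisfies L1–L5 if and only if it is represented by an interval utility. That interval utility is unique.*

*Proof.* If an interval utility represents $\succsim$, then
$$L\succsim\rho_s\iff s\le\underline u(L),\qquad \rho_s\succsim L\iff s\ge\overline u(L).$$
This gives uniqueness, L4 and L5. Assumptions L1–L3 follow from linearity and the bounds $0$ and $1$.

Conversely, assume L1–L5. By L3 and L4 we can define
$$\ell(L)=\max\{s:L\succsim\rho_s\},\qquad h(L)=\min\{s:\rho_s\succsim L\}.$$
By L1 and L3, $L\succsim\rho_s$ exactly when $s\le\ell(L)$, and $\rho_s\succsim L$ exactly when $s\ge h(L)$. Also $\ell\le h$ and $\ell(\rho_s)=h(\rho_s)=s$. Transitivity and L5 give
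$$L\succsim L'\iff\ell(L)\ge\ell(L')\ \text{ and }\ h(L)\ge h(L').\tag{1}$$
It remains to prove that $\ell$ and $h$ are affine. Write $\|d\|=\frac12\sum_z|d(z)|$, and let $e$ be the vector $\top-\bot$.

*Step 1: whether $L\succsim L'$ depends only on $L-L'$.* Let $\lambda=\|L-L'\|>0$, and let $\lambda N$ and $\lambda N'$ be the positive and negative parts of $L-L'$. Then
$$L=\lambda N+(1-\lambda)M,\qquad L'=\lambda N'+(1-\lambda)M\tag{2}$$
for some lottery $M$. The difference $L-L'$ determines $\lambda$, $N$ and $N'$, and by L2 the choice of $M$ does not matter.

*Step 2: if $L$ and $L+\varepsilon e$ are lotteries, then*
$$\ell(L+\varepsilon e)=\ell(L)+\varepsilon,\qquad h(L+\varepsilon e)=h(L)+\varepsilon.$$
By symmetry, assume $\varepsilon>0$. For $s\in[0,1-\varepsilon]$, Step 1 gives
$$L\succsim\rho_s\iff L+\varepsilon e\succsim\rho_{s+\varepsilon},\qquad \rho_s\succsim L\iff\rho_{s+\varepsilon}\succsim L+\varepsilon e .$$
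Taking $s=0$ in the first equivalence gives $\ell(L+\varepsilon e)\ge\varepsilon$. Taking $s=1-\varepsilon$ in the second gives $h(L)\le1-\varepsilon$. So $\ell(L)$, $h(L)$, $\ell(L+\varepsilon e)-\varepsilon$ and $h(L+\varepsilon e)-\varepsilon$ all lie in $[0,1-\varepsilon]$. The two equivalences now give the two equalities.

*Step 3: $\ell$ and $h$ are 1-Lipschitz.* With the notation of (2), put $Q=\lambda\bot+(1-\lambda)M$. By L3, both $L$ and $L'$ lie between $Q$ and $Q+\lambda e$ in preference. By (1) and Step 2, $|\ell(L)-\ell(L')|\le\lambda$ and $|h(L)-h(L')|\le\lambda$.

*Step 4: local increments.* Fix $0<\eta<1/2$, and let $\Delta_\eta$ be the convex set of lotteries that give mass at least $\eta$ to each of $\top$ and $\bot$. Take $L,L'\in\Delta_\eta$ with $\|L-L'\|\le\eta$, and put $a=\ell(L)-\ell(L')$ and $b=h(L)-h(L')$. By Step 3, $a,b\in[-\eta,\eta]$. Since $L'+\varepsilon e$ is a lottery for $|\varepsilon|\le\eta$, (1) and Step 2 give
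$$\min\{a,b\}=\max\{\varepsilon\in[-\eta,\eta]:L\succsim L'+\varepsilon e\},$$
$$\max\{a,b\}=\min\{\varepsilon\in[-\eta,\eta]:L'+\varepsilon e\succsim L\}.$$
By Step 1, the right-hand sides depend only on $L-L'$. Put $c=h+\ell$ and $w=h-\ell$. For such pairs, $c(L)-c(L')=a+b$ and $|w(L)-w(L')|=|a-b|$ therefore depend only on $L-L'$.

*Step 5: $\ell$ and $h$ are affine.* Let $L_0,\dots,L_4$ be equally spaced points on a segment of length at most $\eta$ in $\Delta_\eta$. Step 4 gives $c(L_2)=\frac12(c(L_0)+c(L_4))$.

Put $d_i=w(L_i)-w(L_{i-1})$. By Step 4, the four numbers $|d_i|$ are equal, and so are the three numbers $|d_i+d_{i+1}|$. If the latter are zero, then $w(L_0)=w(L_2)=w(L_4)$. Otherwise $d_1=d_2=d_3=d_4$. In both cases $w(L_2)=\frac12(w(L_0)+w(L_4))$.

Thus $\ell$ and $h$ satisfy the midpoint identity on every short segment in $\Delta_\eta$. Being continuous, they are affine on each such segment, and hence, by overlapping segments, on $\Delta_\eta$. The sets $\Delta_\eta$ increase to a dense subset of $\Delta(Z)$ as $\eta\downarrow0$, so $\ell$ and $h$ are affine on $\Delta(Z)$. Their restrictions to $Z$ form the required interval utility. ∎

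Every relation covered by Theorem B thus satisfies L1–L5. The converse fails, because Theorem 1 allows any interval in $[0,1]$ for $\mathbf O_2$ and for each outcome other than $O_1$ and $O_r$.

**Example 1** (Ellsberg's urn). Let $m(\{\text{red}\})=1/3$ and $m(\{\text{black},\text{yellow}\})=2/3$, and consider bets that pay $O_1$ or $O_r$. Under the assumptions of [4], the bets on red and on black have utilities $1/3$ and $[0,2/3]$, so they are incomparable. Theorem 1 also admits $[u](\mathbf O_2)=[0.2,0.3]$, an assessment considered in the examples of [4]. The utilities are then as follows, and both of Ellsberg's strict preferences hold.

| Bet on | red | black | red or yellow | black or yellow |
|---|---|---|---|---|
| Utility | $1/3$ | $[2/15,\,1/5]$ | $[7/15,\,8/15]$ | $2/3$ |

**Example 2** (L1–L4 do not give linearity). Let $\mathbf O=\mathbf O_2$, and describe a bf lottery by $x=L(\{O_1\})$ and $y=L(\mathbf O_2)$. The function $\psi(t)=\min\{t,t^2/2\}$ is superadditive on $[-1,1]$. Define $L\succsim L'$ by $x-x'+\psi(y-y')\ge0$. This relation satisfies L1–L4, but $\ell(L)=x+y^2/2$ is not affine. So L5 is needed for the linearity of the endpoints, as well as for (1).

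### 4.2 Acts and assumptions of the framework

From now on, no probability or BPA is given. The variable of interest $X$ takes values in a finite set $\Omega$, and an auxiliary variable takes values in a set $T$. An *act* is a map $f:T\times\Omega\to\mathcal S$. In state $(t,x)$ it yields some outcome in $f(t,x)$, and nothing more is known about which one. Set-valued acts of this kind appear in [8] and in [4, Section 4.1].

Put $Z=\mathcal S^\Omega$, so that an act is also a map $t\mapsto f(t,\cdot)$ from $T$ to the finite set $Z$. We regard elements of $Z$ as acts that do not depend on $t$, and elements of $\mathcal S$ as constant acts. In particular, $\top=\{O_1\}$ and $\bot=\{O_r\}$ belong to $Z$.

For an event $H\subseteq T\times\Omega$, the act $f_Hg$ equals $f$ on $H$ and $g$ elsewhere. Subsets of $T$ and of $\Omega$ are identified with their cylinders. Throughout, $E$ and $E'$ denote subsets of $T$, and $b_E=\top_E\bot$ is the *bet* on $E$.

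Let $\succsim$ be a relation on acts. The first six assumptions adapt Savage's postulates to incomplete preferences. They involve only events in $T$, so they do not exclude ambiguity about $X$.

**Assumption S1** (Quasi-order). The relation $\succsim$ is reflexive and transitive, and $\top\succ\bot$.

**Assumption S2** (Sure-thing principle). For all acts $f,g,k,k'$, if $f_Ek\succsim g_Ek$, then $f_Ek'\succsim g_Ek'$.

**Assumption S3** (Monotonicity). For every act $f$, $\top_Ef\succsim f\succsim\bot_Ef$.

**Assumption S4** (Comparative probability). Any two bets are comparable. If $b_E\sim b_{E'}$, then $z_E\bot\sim z_{E'}\bot$ for every $z\in Z$.

**Assumption S5** (Small events). If $f\not\succsim b_E$, then $T$ has a finite partition with $f\not\succsim b_{E\setminus C}$ for every cell $C$. If $b_E\not\succsim f$, then $T$ has a finite partition with $b_{E\cup C}\not\succsim f$ for every cell $C$.

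**Assumption S6** (Calibration). Suppose that, for every $E$, $g\succsim b_E$ implies $f\succsim b_E$, and $b_E\succsim f$ implies $b_E\succsim g$. Then $f\succsim g$.

The next two assumptions concern $X$. For nonempty $A\subseteq\Omega$, write
$$z(A)=\bigcup_{x\in A}z(x),\qquad f(t,A)=\bigcup_{x\in A}f(t,x).$$
Let $f^A$ be the act $(t,x)\mapsto f(t,A)$. It describes what $f$ offers to someone who knows only that $X\in A$.

**Assumption S7** (Dominance). If $f^A\succsim g^A$ for every nonempty $A\subseteq\Omega$, then $f\succsim g$.

For events $H,H'\subseteq T\times\Omega$, say that $H$ is *at least as credible* as $H'$, written $H\trianglerighteq H'$, if
$$\top_H\mathbf O_2\succsim\top_{H'}\mathbf O_2\quad\text{and}\quad\bot_{H'}\mathbf O_2\succsim\bot_H\mathbf O_2 .$$
In words, when the outcome is otherwise left open, the DM would rather have the best outcome guaranteed on $H$ and the worst one imposed on $H'$. Write $H\approx H'$ if $\trianglerighteq$ holds in both directions.

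**Assumption S8** (Comparative belief). For all $B\subseteq\Omega$ and $E\subseteq T$, either $B\trianglerighteq E$ or $E\trianglerighteq B$.

### 4.3 Representation theorem

Given a probability $P$ on $T$, the *distribution* of an act $f$ is the element $p_f$ of $\Delta(Z)$ defined by $p_f(z)=P\{t:f(t,\cdot)=z\}$. Let $m_f$ be the BPA on $\Omega\times\mathbf O$ that gives mass $p_f(z)$ to the graph $\{(x,O):O\in z(x)\}$.

The intersection of this graph with $A\times\mathbf O$ is nonempty and projects onto $z(A)$. For any BPA $m$ on $\Omega$, the bf lottery $L_f^m=(m\oplus m_f)^{\downarrow\mathbf O}$ is therefore given by
$$L_f^m(\mathsf a)=\sum_{A}m(A)\,P\{t:f(t,A)=\mathsf a\}.\tag{3}$$

**Theorem 2** (Subjective belief function and interval-valued utility). *A relation $\succsim$ on acts satisfies S1–S8 if and only if there are a convex-ranged probability $P$ on $T$, a BPA $m$ on $\Omega$, and an interval utility $(\underline u,\overline u)$ on $\mathcal S$ such that*
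$$f\succsim g\iff\underline u(L_f^m)\ge\underline u(L_g^m)\ \text{ and }\ \overline u(L_f^m)\ge\overline u(L_g^m).\tag{4}$$
*The objects $P$, $m$, $\underline u$ and $\overline u$ are unique.*

We need two lemmas. The first uses an exchange argument of the kind found in [2, 14].

**Lemma 1** (Reducing acts to distributions). *Under S1–S5, there is a convex-ranged probability $P$ such that $b_E\succsim b_{E'}$ if and only if $P(E)\ge P(E')$. Acts with the same distribution under $P$ are indifferent.*

*Proof.* Define $E\ge^*E'$ by $b_E\succsim b_{E'}$. This relation is complete and transitive by S1 and S4. In Theorem A, condition 1 follows from S1 and S3, condition 2 from S2 applied to $T\setminus C$, and condition 3 from the second half of S5. This gives $P$.

Let $E$ and $E'$ be disjoint and equally probable, and let $f$ equal $z\in Z$ on $E$ and $z'\in Z$ on $E'$. We claim that exchanging these two values gives an act indifferent to $f$. If $z'=\bot$, this follows from S4 and from S2 applied to $E\cup E'$.

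In general, we may halve both events and treat the halves in turn, so assume $P(E)\le1/4$. By S2 we may also assume that $f=\bot$ outside $E\cup E'$. Choose $E''$ disjoint from both events with $P(E'')=P(E)$. Listing the values on $E,E',E''$, three exchanges with $\bot$ give
$$(z,z',\bot)\sim(\bot,z',z)\sim(z',\bot,z)\sim(z',z,\bot).$$
This proves the claim.

Now let $p_f=p_g$, and enumerate $Z$ as $z_1,\dots,z_n$. Suppose that $i<n$ and that $f$ and $g$ have the same level sets for $z_1,\dots,z_{i-1}$. Let $D\subseteq T$ be the set where $f$ equals $z_i$ and $g$ does not. Let $D'$ be the set where $g$ equals $z_i$ and $f$ does not. These sets are disjoint and equally probable.

Partition $D'$ into the sets $D'_j$, $j>i$, on which $f$ equals $z_j$. Partition $D$ into sets $D_j$, $j>i$, with $P(D_j)=P(D'_j)$; empty cells are allowed. Exchanging the values of $f$ on each pair $(D_j,D'_j)$ gives an indifferent act with the same distribution. Its level sets agree with those of $g$ for $z_1,\dots,z_i$. After $n-1$ such stages we reach $g$. ∎

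**Lemma 2** (Interval utility on $Z$). *Under S1–S6, there is an interval utility $(\underline v,\overline v)$ on $Z$ such that $f\succsim g$ if and only if $\underline v(p_f)\ge\underline v(p_g)$ and $\overline v(p_f)\ge\overline v(p_g)$.*

*Proof.* Since $P$ is convex-ranged, every element of $\Delta(Z)$ is the distribution of an act. By Lemma 1, $\succsim$ induces a relation on $\Delta(Z)$, and $b_E$ has distribution $\rho_{P(E)}$. We check the hypotheses of Theorem 1.

Assumptions L1 and L5 follow from S1 and S6. For L2 and L3, choose $E$ with $P(E)=\lambda$, realize the given lotteries as conditional distributions on $E$ and $T\setminus E$, and apply S2 and S3. The strict part of L3 follows from Lemma 1.

For L4, let $s$ be the supremum of the interval $\{s':p_f\succsim\rho_{s'}\}$, which contains $0$. Choose $E$ with $P(E)=s$. If $f\not\succsim b_E$, then $s>0$, so some cell $C$ of the partition in S5 has $P(E\cap C)>0$. Then $f\not\succsim b_{E\setminus C}$ although $P(E\setminus C)<s$, a contradiction. The other set in L4 is handled in the same way, using the second half of S5 and a cell with $P(C\setminus E)>0$. ∎

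*Proof of Theorem 2.* We begin with a calculation used in both directions. For any $P$ and $m$, extend $Bel_m$ to events $H\subseteq T\times\Omega$ by
$$Bel_m(H)=\sum_Am(A)\,P\{t:\{t\}\times A\subseteq H\}.$$
This agrees with the usual $Bel_m$ on subsets of $\Omega$, and with $P$ on subsets of $T$. Let $u$ be either endpoint of an interval utility on $\mathcal S$, and put $\alpha=u(\mathbf O_2)$. By (3), the acts $\top_H\mathbf O_2$ and $\bot_H\mathbf O_2$ have the respective values
$$\alpha+(1-\alpha)Bel_m(H)\qquad\text{and}\qquad\alpha\,(1-Bel_m(H)).\tag{5}$$
The numbers $\alpha$ and $1-\alpha$ are nonnegative and not both zero. So the two comparisons defining $H\trianglerighteq H'$ both hold for this endpoint exactly when $Bel_m(H)\ge Bel_m(H')$.

*Sufficiency.* Assume S1–S8, and take $P,\underline v,\overline v$ from the lemmas. Let $\underline u,\overline u$ be the restrictions of $\underline v,\overline v$ to the constant acts. They form an interval utility on $\mathcal S$.

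Let $W$ be the space of vectors in $\mathbb R^Z$ with sum zero. Each $d\in W$ is a positive multiple of $p_f-p_g$ for some acts $f$ and $g$. The distribution of $f^A$ is the image of $p_f$ under $z\mapsto z(A)$. Hence S7 and Lemma 2 show that, for $d\in W$, the inequalities
$$\sum_zd(z)\,\underline u(z(A))\ge0,\qquad\sum_zd(z)\,\overline u(z(A))\ge0\qquad(\emptyset\ne A\subseteq\Omega)$$
together imply $\sum_zd(z)\underline v(z)\ge0$.

By Farkas' lemma, this last linear form on $W$ is a nonnegative combination of the preceding ones. Evaluating at the vector $d=z-\bot$, we obtain numbers $\sigma_A,\tau_A\ge0$ such that
$$\underline v(z)=\sum_A\big[\sigma_A\,\underline u(z(A))+\tau_A\,\overline u(z(A))\big]\qquad\text{for all }z\in Z.$$
Taking $z=\top$ shows that $\underline m(A)=\sigma_A+\tau_A$ defines a BPA. Taking a constant $z=\mathsf a$ then gives
$$\Big(\sum_A\tau_A\Big)\big(\overline u(\mathsf a)-\underline u(\mathsf a)\big)=0.$$
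So either all $\tau_A$ vanish or $\underline u=\overline u$. In both cases $\underline v(z)=\sum_A\underline m(A)\underline u(z(A))$, and hence $\underline v(p_f)=\underline u(L_f^{\underline m})$.

The same argument, with the two endpoints exchanged, gives a BPA $\overline m$ such that $\overline v(p_f)=\overline u(L_f^{\overline m})$. By (5), $H\trianglerighteq H'$ holds exactly when
$$Bel_{\underline m}(H)\ge Bel_{\underline m}(H')\quad\text{and}\quad Bel_{\overline m}(H)\ge Bel_{\overline m}(H').$$
If $Bel_{\underline m}(B)\ne Bel_{\overline m}(B)$ for some $B\subseteq\Omega$, an event $E$ with probability strictly between these numbers would violate S8. Therefore $\underline m=\overline m$, which proves (4).

*Necessity.* Assume (4). For each endpoint $u$, the value $u(L_f^m)$ is the $P$-expectation of $\sum_Am(A)u(f(t,A))$. This integrand lies in $[0,1]$, and equals $1$ where $f(t,\cdot)=\top$ and $0$ where $f(t,\cdot)=\bot$. Assumptions S1–S4 follow. Moreover,
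$$f\succsim b_E\iff\underline u(L_f^m)\ge P(E),\qquad b_E\succsim f\iff P(E)\ge\overline u(L_f^m).\tag{6}$$
Since $P$ takes every value in $[0,1]$ and $T$ has finite partitions into arbitrarily improbable cells, (6) gives S5 and S6. Assumption S7 follows from $L_f^m=\sum_Am(A)L_{f^A}^m$. Finally, (5) gives
$$H\trianglerighteq H'\iff Bel_m(H)\ge Bel_m(H'),\tag{7}$$
which implies S8.

*Uniqueness.* The order on bets determines $P$, by Theorem A. Applying (6) to constant acts then determines $\underline u$ and $\overline u$. By (7), $Bel_m(B)=P(E)$ whenever $B\approx E$, and every $B$ has such an $E$. This determines $m$. ∎

An act that does not depend on $x$ has a distribution on $\mathcal S$, that is, a bf lottery, and by (3) this lottery equals $L^m_f$. The reduction postulate of [4] can now be proved.

**Corollary 1** (Reduction of compound lotteries). *Assume S1–S8. Let the maps $f(\cdot,x)$, $x\in\Omega$, be independent under $P$, with distributions $m_x$. Then $f$ is indifferent to every act that does not depend on $x$ and has distribution $(m\oplus\bigoplus_x\widehat m_x)^{\downarrow\mathbf O}$.*

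*Proof.* For each $x$, choose the focal set of $\widehat m_x$ that corresponds to $z(x)$. The intersection of these sets is the graph of $z$, and the product of their masses is $\prod_xm_x(z(x))=p_f(z)$. Hence $\bigoplus_x\widehat m_x=m_f$, and (4) applies. ∎

**Remark 1.** Uniqueness fails if only single-valued acts are allowed. Take $|\Omega|=2$, $\mathbf O=\mathbf O_2$ and $[u](\mathbf O_2)=[1/2,1/2]$. The vacuous BPA $\delta_\Omega$ and the uniform probability on $\Omega$ then induce the same preferences over single-valued acts.

### 4.4 Two additional assumptions and Dempster's rule

Corollary 1 involves no conflict between pieces of evidence. We now derive the full rule, with normalization.

Let $\succsim$ satisfy S1–S8, with BPA $m$. Suppose that the DM learns an event $H\subseteq\Omega$ and adopts a new preference relation $\succsim'$. We suppose that $\succsim'$ also satisfies S1–S8 and agrees with $\succsim$ on acts that do not depend on $x$. By the uniqueness argument above, it has the same $P$, $\underline u$ and $\overline u$. Let $m'$ be its BPA.

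The act $f_H\{O\}$ is $f$ *called off* when $H$ fails, with fallback outcome $O$. Calling off an act may add a possible outcome and so change its ambiguity. We ask for dynamic consistency only when it adds none. Say that $f$ *admits* $O$ if $O\in f(t,x)$ for all $(t,x)$.

**Assumption S9** (Consistency for called-off acts). If $f$ and $g$ both admit an outcome $O$, then $f\succsim'g$ if and only if $f_H\{O\}\succsim g_H\{O\}$.

For the last assumption, let $\Omega=\Omega_1\times\Omega_2$, and let $m_1$ and $m_2$ be the marginals of $m$. The assumption says that an event about the second variable can be replaced by an equally credible auxiliary event, in both conjunctions and disjunctions with events about the first.

**Assumption S10** (Distinct evidence). For all $A\subseteq\Omega_1$, $B\subseteq\Omega_2$ and $E\subseteq T$, if $B\approx E$, then $A\cap B\approx A\cap E$ and $A\cup B\approx A\cup E$.

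**Theorem 3** (Dempster's rule). *In the setting above:*

*(a) S9 holds if and only if $Pl_m(H)>0$ and $m'=m\oplus\delta_H$.*

*(b) S10 holds if and only if $m(A\times B)=m_1(A)m_2(B)$ for all nonempty $A\subseteq\Omega_1$ and $B\subseteq\Omega_2$.*

*(c) Suppose that $\Omega_1=\Omega_2=\Theta$ and that the DM learns that the two variables are equal. Under S9 and S10, the combination $m_1\oplus m_2$ on $\Theta$ is defined, and it is the DM's new BPA for their common value.*

*Proof.* (a) Let $f$ admit $O$. Then
$$(f_H\{O\})(t,A)=\begin{cases}f(t,A\cap H)&\text{if }A\cap H\ne\emptyset,\\ \{O\}&\text{otherwise.}\end{cases}$$
If $Pl_m(H)=0$, all called-off acts with the same fallback are therefore indifferent. Assumption S9 would then give $\top\sim'\mathbf O_2\sim'\bot$, contrary to S1. So assume $Pl_m(H)>0$, and put $m''=m\oplus\delta_H$. By (3),
$$L^m_{f_H\{O\}}=Pl_m(H)\,L_f^{m''}+(1-Pl_m(H))\,\delta_{\{O\}}.$$
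Let $\succsim''$ be the relation defined by (4) with $m''$ in place of $m$. The last equation shows that, for $f$ and $g$ admitting $O$,
$$f_H\{O\}\succsim g_H\{O\}\iff f\succsim''g .$$
Thus $m'=m''$ implies S9.

Conversely, S9 makes $\succsim'$ and $\succsim''$ agree on pairs of acts that admit a common outcome. For all events $G$, the acts $\top_G\mathbf O_2$ admit $O_1$ and the acts $\bot_G\mathbf O_2$ admit $O_r$. The two preference relations therefore induce the same relation $\trianglerighteq$, and (7) gives $m'=m''$.

(b) For $A\subseteq\Omega_1$ and $E\subseteq T$, the definition of $Bel_m$ gives
$$Bel_m(A\cap E)=Bel_{m_1}(A)P(E),\qquad 1-Bel_m(A\cup E)=(1-Bel_{m_1}(A))(1-P(E)).$$
By (7), $B\approx E$ means $P(E)=Bel_{m_2}(B)$, and such an $E$ exists for each $B$. Taking complements in the identity for unions, we find that S10 is equivalent to
$$Bel_m(A\times B)=Bel_{m_1}(A)Bel_{m_2}(B),\qquad Pl_m(A\times B)=Pl_{m_1}(A)Pl_{m_2}(B)\tag{8}$$
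for all $A$ and $B$. A product BPA clearly satisfies (8).

Conversely, assume (8). Let $R$ be a random set with distribution $m$, and let $R_1$ and $R_2$ be its projections. By Möbius inversion in each variable, the first identity says that $R_1$ and $R_2$ are independent. The second, applied to singletons, then gives
$$\Pr\big((x_1,x_2)\in R\big)=\Pr(x_1\in R_1)\Pr(x_2\in R_2)=\Pr\big((x_1,x_2)\in R_1\times R_2\big).$$
Since $R\subseteq R_1\times R_2$ and $\Omega$ is finite, $R=R_1\times R_2$ almost surely. So $m$ is the product BPA.

(c) Here $H$ is the diagonal of $\Theta\times\Theta$, which we identify with $\Theta$. Its intersection with $A\times B$ is $A\cap B$. By (b), $Pl_m(H)$ is the constant $K$ in Dempster's rule for $m_1$ and $m_2$. By (a), $K>0$ and
$$m'(C)=K^{-1}\sum_{A\cap B=C}m_1(A)m_2(B)\qquad(\emptyset\ne C\subseteq\Theta).\qquad∎$$

Assumption S9 is the point at which the D-S theory parts from the credal reading of belief functions. By part (a), a DM who updates by the Fagin-Halpern rule [6] violates S9 whenever that rule differs from Dempster's.

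## 5. Comparison with Earlier Theories

### 5.1 Theories for lotteries

Theorem 1 contains the conclusion of Theorem B under strictly weaker hypotheses and adds the converse. A relation in Theorem 1 is complete exactly when $\underline u=\overline u$. This case is Jaffray's linear utility [12] with a best and a worst outcome, which the assumptions of [4] exclude because they force $[u](\mathbf O_2)=[0,1]$.

Dubra, Maccheroni and Ok [5] assume independence and represent incomplete preferences by a set of linear utilities of unrestricted size. Theorem 1 identifies when two ordered utilities suffice, and derives independence from the sure-thing principle and calibration.

Assumptions L5 and S6 are close in spirit to an axiom of Bardier, Dong-Xuan and Nguyen [1], who also infer comparisons between acts from comparisons with a scale. They work with Anscombe-Aumann acts and obtain a minimum and a maximum of expected utilities over sets of priors.

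### 5.2 Subjective theories of belief functions

Jaffray and Wakker [13] restrict the sure-thing principle to unambiguous events, but start from a source that generates the belief function. The use of a rich family of unambiguous events as a measuring scale follows Sarin and Wakker [17]. Assumption S7 resembles Nehring's indirect stochastic dominance [15], and the use of Farkas' lemma is familiar from proofs of Harsanyi's aggregation theorem [11].

The closest subjective theories are [8, 10, 16, 21]. Petturiti and Vantaggi [16] also use set-valued consequences and obtain conditional belief functions. They assume objective lotteries and a systematically pessimistic or optimistic attitude. Theorem 2 assumes neither, and allows incomplete preferences.

On the other hand, the theories of [10, 21] use single-valued acts and need no product structure on the state space. Theorem 2 does not contain their results.

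### 5.3 Foundations of Dempster's rule

Gilboa and Schmeidler [9] obtain Dempster's conditioning by placing the best outcome outside the conditioning event, an argument suited to Choquet expected utility. Assumption S9 adapts their idea by using a fallback that both acts already admit. This makes it work for every interval utility.

The product rules (8) belong to Shafer's treatment of independent evidence [19]. Conditioning a product on the absence of contradiction is the classical construction of the rule [3, 20]. What Theorem 3 adds is a characterization of both steps by preferences, with both belief functions subjective.

## 6. Summary and Conclusions

We have characterized interval-valued utility for bf lotteries and extended the characterization to acts for which no probability or belief function is given. The DM's preferences determine a unique belief function and unique utility intervals. Compound lotteries then reduce as Denœux and Shenoy postulated, and two further qualitative assumptions yield Dempster's rule of combination.

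The framework takes as given the division of the state space into an auxiliary variable and a variable of interest. It remains open whether the auxiliary events can be identified from the incomplete preference relation itself, as Gul and Pesendorfer [10] identify ideal events for complete preferences.
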